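\documentclass[a4paper,12pt]{article}
\usepackage[margin=22mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,boxedminipage,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[definition]{Remark}
\newtheorem{assumption}[definition]{Assumption}
\theoremstyle{plain}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\numberwithin{equation}{section}

\title{Equilibrium is the least fair outcome of saturated\\ access pricing with proportional sensitivities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how an overloaded resource is divided among user classes when its price follows an arbitrary signal. The setting is the fluid model of King et al., with constant arrival rates, class-blind admission, and dropout rates proportional to the price. We prove that, if the admission flow never exceeds capacity, then for every $k$ and every time horizon the $k$ least price-sensitive classes obtain at most their equilibrium throughput, apart from their initial backlog. Hence, when admission runs at capacity, the equilibrium allocation is the least fair of all long-run outcomes in the Lorenz order. In that regime, if at least two classes respond to price, every bounded non-constant periodic price is strictly fairer, and a two-level price approaches equal treatment of the responsive classes at the cost of a larger backlog. Examples show that neither proportionality nor the bound on the admission flow can be dropped.
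\end{abstract}

\section{Introduction}
When demand for a resource exceeds its capacity, a price determines who goes without. Price-sensitive users give up first, so a price that is equal for everybody produces unequal access. This matters for roads, parking, ride-hailing and other services whose operators care about who is served.

King, Wirth, Hamedmoghadam, Cassandras and Shorten \cite{king} describe this situation by a fluid model in which several classes wait for admission and drop out at price-dependent rates. They propose a non-monotonic price function, study the stability of its equilibria, and show by simulation that it protects price-sensitive users during a burst of insensitive demand. Chen et al.\ \cite{chen} treat price and admission rate as control inputs, and maximize revenue subject to a bound on the total dropout fraction. Neither work determines how the capacity can be divided among the classes under sustained overload.

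A simple observation leads to our question. If dropout rates are proportional to the price, then all equilibria at full capacity divide the resource in the same way, whatever the price and admission functions. A designer who wants a different long-run division at full capacity must keep the system away from equilibrium. \emph{Who gains when the price does not settle?} One might expect this to depend on the signal, since the price could be timed to remove sensitive users just before they are admitted.

We show that the effect always has the same direction. Assume constant arrival rates, proportional sensitivities, and admission at capacity. Then no price signal gives the $k$ least sensitive classes more, in the long run, than they receive at equilibrium. This holds for all $k$ simultaneously and for any number of classes. If at least two classes are responsive, every bounded non-constant periodic price is strictly fairer than equilibrium. In this regime, therefore, stabilizing the system selects its least fair outcome. For other admission rules we obtain a finite-horizon bound whose error is the volume admitted in excess of capacity.

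The closest comparison results that we know concern the \emph{gain of entrainment}. Constant inflow maximizes the throughput of a bottleneck among inflows with the same mean \cite{sadeghi,katriel}, and periodic rates cannot increase the flow in the ribosome flow model; see \cite{ofir} and the general result in \cite{massas}. Those theorems compare one throughput under inputs with prescribed means. Here the mean price is free, and the comparison concerns the whole distribution of the throughput. Fluid limits of related queues with given patience distributions are studied in \cite{gromoll,loeser}. Our proof uses storage functions in the sense of Willems \cite{willems}, and at one point the inequality that underlies the multipliers of Zames and Falb \cite{zames}.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:two} treats two classes by an elementary argument, and Section~\ref{sec:many} proves the main result. Section~\ref{sec:interp} draws the consequences for fairness and examines the case of equality. Periodic prices are the subject of Section~\ref{sec:periodic}, and Section~\ref{sec:examples} gives examples.

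\section{System model}\label{sec:model}
There are $n\ge2$ classes. Class $i$ arrives at a constant rate $K_i>0$ and has backlog $R_i(t)\ge0$. Put $K=\sum_iK_i$ and $S=\sum_iR_i$. Waiting users are admitted at a common rate $\alpha(t)$ to a service queue $q$, which is served at a rate $\mu(q)\le\mu^*$:
\begin{subequations}\label{eq:system}
\begin{align}
\dot R_i&=K_i-\bigl(r_ip(t)+\delta(t)\bigr)R_i-\alpha(t)R_i,\qquad i=1,\dots,n,\\
\dot q&=\alpha(t)S-\mu(q).
\end{align}
\end{subequations}
Here $p$ is the price, $r_i$ is the sensitivity of class $i$, and $\delta$ is a common baseline dropout rate. This is the model of \cite{king} with the linear sensitivity functions of \cite[Section~2.2]{king} and equal baselines. The proportional case is $\delta=0$. Dropout rates $r_if(p)$ with a common function $f\ge0$ are covered by renaming $f(p)$ as $p$. Unlike \cite{king}, we list the least sensitive class first.

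\begin{assumption}\label{ass}
We have $0\le r_1<\dots<r_n$, and $p,\alpha,\delta:[0,\infty)\to[0,\infty)$ are locally integrable. Moreover $K_U<\mu^*<K$, where $K_U=K_1$ if $r_1=0$ and $K_U=0$ otherwise.
\end{assumption}

This assumption is in force throughout. Class $i$ is \emph{responsive} if $r_i>0$. The signals may come from a timetable or from any feedback law, including one that observes every $R_i$.

We call a solution \emph{saturated} if $S>0$ and $\alpha S=\mu^*$ at all times. The capacity is then shared in proportion to the backlogs, as on the chattering surface of \cite[Section~4.2]{king}.

\subsection{The equilibrium allocation}
By Assumption~\ref{ass} there is a unique $\lambda>0$ with $\sum_i\lambda K_i/(\lambda+r_i)=\mu^*$. Define
\begin{equation}
\theta_i=\lambda+r_i,\qquad A_i^*=\frac{\lambda K_i}{\theta_i},\qquad \pi_i=\frac{A_i^*}{\mu^*}.
\end{equation}

\begin{remark}\textbf{Independence of the price function.}
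At a saturated fixed point with $\delta=0$, class $i$ is admitted at rate $\alpha K_i/(\alpha+r_ip)$. These rates sum to $\mu^*<K$, so $p>0$ and $\alpha/p=\lambda$. Every such fixed point thus has the allocation $A^*$, and every constant positive price admits one.
\end{remark}

\subsection{Measuring fairness}
Let $\phi_i$ solve
\begin{equation}\label{eq:phi}
\dot\phi_i=1-(r_ip+\delta+\alpha)\phi_i,\qquad\phi_i(0)=0.
\end{equation}
Then $K_i\phi_i\le R_i$ is the backlog of the users who arrived after time $0$, and
\begin{equation}\label{eq:order}
t\ge\phi_1(t)\ge\dots\ge\phi_n(t)>0,\qquad t>0.
\end{equation}
The volume of these users admitted by time $T$ is
\[
N_i(T)=K_i\int_0^T\alpha\phi_i\dd t .
\]
It differs from $\int_0^T\alpha R_i\dd t$ by at most $R_i(0)$. A \emph{long-run allocation} is a limit point $A$ of $N(T)/T$ as $T\to\infty$. By \eqref{eq:order}, its admitted fractions $A_i/K_i$ are nonincreasing in $i$.

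For two allocations with nonincreasing admitted fractions and the same total, we say that $A$ is \emph{at least as fair} as $B$ if
\[
\sum_{i\le k}A_i\le\sum_{i\le k}B_i,\qquad k=1,\dots,n-1.
\]
This is the Lorenz order for the admitted fractions, with the classes weighted by their arrival rates \cite{marshall}.

\section{Two responsive classes}\label{sec:two}
For two classes there is a function of the state on which the price has no direct effect. This gives a short proof that illustrates the phenomenon.

\begin{proposition}
Let $n=2$, $r_1>0$ and $\delta=0$. Every long-run allocation of a saturated solution with $R_1(0),R_2(0)>0$ satisfies $A_1\le A_1^*$.
\end{proposition}

\begin{proof}
Put $\kappa=r_1/(r_2-r_1)$, $I=R_1^{1+\kappa}R_2^{-\kappa}$ and $x=R_1/S$. Since $(1+\kappa)r_1=\kappa r_2$, the price cancels in $\dot I$:
\[
\dot I=\Bigl(\frac{x}{1-x}\Bigr)^{\kappa}\ell(x),\qquad
\ell(x)=(1+\kappa)K_1-\kappa K_2\frac{x}{1-x}-\mu^*x .
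\]
The function $\ell$ is concave, has negative derivative, and vanishes at the equilibrium share $\pi_1$. Its prefactor is increasing. Hence $\dot I\le(\pi_1/\pi_2)^\kappa\ell(x)\le-c(x-\pi_1)$ for some $c>0$, and $\int_0^T(x-\pi_1)\dd t\le I(0)/c$. As $\alpha R_1=\mu^*x$, the claim follows.
\end{proof}

With more classes the composition of the backlog is no longer one-dimensional, and we need a different argument.

\section{Multiple user classes}\label{sec:many}
We normalize the backlogs by
\[
y_i=\theta_i\phi_i,\qquad y=\sum_i\pi_iy_i .
\]
In a saturated steady state with $\delta=0$, all of these equal $1/p$. Thus $1/y-p$ measures how far the price lies below the level that matches the current backlog. We will show that, on balance, this gap is positive when the more sensitive classes are over-represented.

\subsection{Signals and their symbols}
Write
\[
\D u=\dot u+(\alpha+\delta)u,\qquad \D_\lambda u=\D u-\lambda pu .
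\]
Differential relations are understood almost everywhere. We write $J\succeq0$ if $\int_0^TJ\dd t\ge0$ for all $T\ge0$.

Let $\F$ be the real span of the rational functions $1/(z+r_i)$. For $F=\sum_ic_i/(z+r_i)$ put $[F]=\sum_ic_i\phi_i$. In this section a \emph{signal} means a function $[F]$, and $F$ is its \emph{symbol}. For example, $y_i$ has the symbol $h_i=\theta_i/(z+r_i)$, and $h_i(\lambda)=1$. Equation \eqref{eq:phi} and linearity give, for $F,F_1\in\F$ and $\zeta,c\in\R$,
\begin{equation}\label{eq:rule}
(z+\zeta)F=c+F_1\quad\Longrightarrow\quad\D[F]+\zeta p[F]=c+p[F_1].
\end{equation}
We use three elementary facts.
\begin{enumerate}[(a)]
\item Let $F\in\F$. Suppose that $F(-\zeta)=0$, or that $\zeta$ is one of the $r_i$ and $F$ has no pole at $-\zeta$. Then $F/(z+\zeta)\in\F$, and by \eqref{eq:rule} its signal $w$ satisfies $\D w=p([F]-\zeta w)$.
\item A nonzero $G\in\F$ with nonnegative coefficients has $G'<0$ on the real axis away from its poles. It has one simple zero between any two consecutive poles, and no other zeros.
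\item By \eqref{eq:order}, every signal is bounded in modulus by a multiple of $\phi_1$. The denominators in the integrands of this section are at least a positive multiple of $\phi_1$. With \eqref{eq:rule}, this makes the integrands locally integrable on $[0,\infty)$.
\end{enumerate}
For $\zeta\ge0$, we call a signal $u$ the \emph{$\zeta$-average} of a signal $v$ if
\[
\D_\lambda u=(\lambda+\zeta)p(v-u),\quad\text{that is,}\quad\D u+\zeta pu=(\lambda+\zeta)pv .
\]
Since $u(0)=0$, the $\zeta$-average of a nonnegative signal is nonnegative.

\subsection{A correlation inequality}
Fix $l<n$ and put
\[
\pi_L=\sum_{i\le l}\pi_i,\quad \pi_H=1-\pi_L,\quad
y_L=\frac1{\pi_L}\sum_{i\le l}\pi_iy_i,\quad y_H=\frac1{\pi_H}\sum_{i>l}\pi_iy_i ,
\]
\[
\Delta=y_H-y_l,\qquad \tilde y=\pi_Hy_l+\pi_Ly_L,\qquad b=\frac{\pi_L}{\pi_H}y_L .
\]
Then $y=\pi_H(y_H+b)$. Since $y_H/y-y_l/\tilde y=\pi_Ly_L\Delta/(y\tilde y)$, we have
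\begin{equation}\label{eq:split}
\Bigl(\frac1y-p\Bigr)\Delta
=\frac{(1-py_H)\Delta}{y}+p\Bigl(\frac{y_l}{\tilde y}-1\Bigr)\Delta+p\,\frac{\pi_Ly_L\Delta^2}{y\tilde y}.
\end{equation}
We show that each of the first two terms is $\succeq0$. For the first, the only dynamical property of $b$ that we need is $\D b\ge-r_lpb$, which follows from \eqref{eq:phi}.

\begin{lemma}\label{lem:entropy}
Let $v\ge0$ be a signal and let the signal $u$ be its $\zeta$-average, where $\zeta\ge r_l$. Then
\[
\frac{v-u}{v+b}\,\D_\lambda v\succeq0 .
\]
\end{lemma}

\begin{proof}
For $t>0$ put $V=v+b$, $U=u+b$, $\ell=\log(V/U)$ and
\[
\Phi=V-U-U\ell\ge0 .
\]
As $t\downarrow0$ we have $U,V\to0$ with $U/V$ bounded above and away from zero, so $\Phi\to0$. Write $\theta=\lambda+\zeta$. The function $\Phi$ is homogeneous of degree one in $(V,U)$, so by Euler's identity the chain rule applies to $\D_\lambda\Phi$:
\[
\D_\lambda\Phi=\Bigl(1-\frac UV\Bigr)\D_\lambda v-\theta p\,\ell\,(V-U)-\Bigl(\ell-1+\frac UV\Bigr)\D_\lambda b .
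\]
Here $\ell-1+U/V\ge0$ and $-\D_\lambda b\le\theta pb\le\theta pV$. The last two terms therefore sum to at most $-\theta p\Phi$, and
\[
\frac{v-u}{v+b}\,\D_\lambda v\ge\dot\Phi+(\alpha+\delta+\zeta p)\Phi\ge\dot\Phi .
\]
Integration proves the claim.
\end{proof}

\begin{lemma}\label{lem:pair}
Let the signals $u$ and $v$ be the $\zeta$-average and the $\zeta'$-average of $y_H$, where $\zeta,\zeta'\ge r_l$. Then
\[
p\,\frac{(y_H-u)(y_H-v)}{y_H+b}\succeq0 .
\]
\end{lemma}

\begin{proof}
If $\zeta=\zeta'$, then $u=v$ and the claim is clear. By symmetry let $\zeta<\zeta'$. Put $\kappa=(\lambda+\zeta)/(\lambda+\zeta')<1$ and $w=(u-\kappa v)/(1-\kappa)$. Then $v-u=(1-\kappa)(v-w)$ and
\[
\D_\lambda w=(\lambda+\zeta)p\,\frac{v-u}{1-\kappa}=(\lambda+\zeta)p(v-w),
\]
so $w$ is the $\zeta$-average of $v\ge0$. The map $s\mapsto(s-u)/(s+b)$ is increasing on $s\ge0$. Hence
\[
p(y_H-v)\frac{y_H-u}{y_H+b}\ge p(y_H-v)\frac{v-u}{v+b}
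=\frac{1-\kappa}{\lambda+\zeta'}\,\frac{v-w}{v+b}\,\D_\lambda v ,
\]
and Lemma~\ref{lem:entropy} applies.
\end{proof}

\begin{lemma}\label{lem:high}
We have $(1-py_H)\Delta/y\succeq0$.
\end{lemma}

\begin{proof}
Let $h$ be the symbol of $y_H$ and let $Z=\{\zeta: h(-\zeta)=0\}$. By (b), each $\zeta\in Z$ satisfies $\zeta>r_l$ and $h'(-\zeta)<0$. As $h(\lambda)=h_l(\lambda)=1$, there are partial fraction expansions
\begin{equation}\label{eq:pf}
\frac{1/h-1}{z-\lambda}=c_\infty+\sum_{\zeta\in Z}\frac{c_\zeta}{z+\zeta},\qquad
\frac{1-h_l/h}{z-\lambda}=\sum_{\zeta\in Z\cup\{r_l\}}\frac{d_\zeta}{z+\zeta}.
\end{equation}
All coefficients are positive. Indeed, $1/c_\infty=\lim_{z\to\infty}zh(z)$ and $d_{r_l}=1/h(-r_l)$, while for $\zeta\in Z$
\[
c_\zeta=\frac{-1}{(\lambda+\zeta)h'(-\zeta)},\qquad d_\zeta=\frac{\theta_l}{\zeta-r_l}\,c_\zeta .
\]
For $\zeta\in Z\cup\{r_l\}$, fact (a) shows that $u_\zeta=[(\lambda+\zeta)h/(z+\zeta)]$ is the $\zeta$-average of $y_H$. The symbol of $y_H-u_\zeta$ is $(z-\lambda)h/(z+\zeta)$. Multiply both identities in \eqref{eq:pf} by $(z-\lambda)h$, and apply \eqref{eq:rule} with $-\lambda$ in place of $\zeta$ to the first. This gives
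\[
1-py_H=c_\infty\D_\lambda y_H+\sum_{\zeta\in Z}c_\zeta\,p(y_H-u_\zeta),\qquad
\Delta=\sum_{\zeta\in Z\cup\{r_l\}}d_\zeta(y_H-u_\zeta).
\]
The product of these expressions, divided by $y=\pi_H(y_H+b)$, is a positive combination of terms covered by Lemmas~\ref{lem:entropy} and~\ref{lem:pair}.
\end{proof}

For the second term of \eqref{eq:split} we decompose the nonlinear factor into its level sets. Each level leads to a linear problem.

\begin{lemma}\label{lem:low}
We have $p(y_l/\tilde y-1)(y_i-y_l)\succeq0$ for every $i>l$.
\end{lemma}

\begin{proof}
If $l=1$, then $\tilde y=y_l$. Let $l\ge2$. The symbol of $y_L$ is $h_lQ$, where
\[
Q(z)=\sum_{j\le l}\frac{\pi_j\theta_j}{\pi_L\theta_l}\,\frac{z+r_l}{z+r_j}
=Q_\infty+\sum_{j<l}\frac{g_j}{z+r_j},\qquad g_j>0 .
\]
On $(-r_1,\infty)$ the function $Q$ decreases strictly from $+\infty$ to $Q_\infty>0$, and $Q(\lambda)=1$. By \eqref{eq:order}, $y_L/y_l\ge Q_\infty$.

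The function $\chi(s)=(\pi_H+\pi_Ls)^{-1}-1$ is decreasing and vanishes at $1$. With $\sigma_s=\operatorname{sign}(1-s)$ and $v_s=sy_l-y_L$, it follows that
\[
\frac{y_l}{\tilde y}-1=\chi\Bigl(\frac{y_L}{y_l}\Bigr)
=\int_{Q_\infty}^\infty|\chi'(s)|\,\sigma_s\one\{\sigma_sv_s>0\}\dd s .
\]
Fix $s>Q_\infty$ with $s\ne1$, and drop the subscript. By Fubini's theorem it suffices to show that $p\,\sigma(y_i-y_l)\one\{\sigma v>0\}\succeq0$.

Let $\gamma>-r_1$ solve $Q(\gamma)=s$, so that $\gamma-\lambda$ has sign $\sigma$. Put $\kappa=h_i(\gamma)/h_l(\gamma)$. The function $h_i/h_l$ is increasing on $(-r_1,\infty)$ and equals $1$ at $\lambda$. Hence $\sigma(\kappa-1)>0$ and $\sigma(y_i-y_l)\ge\sigma(y_i-\kappa y_l)$. It thus suffices to prove
\begin{equation}\label{eq:level}
p\,\sigma(y_i-\kappa y_l)\one\{\sigma v>0\}\succeq0 .
\end{equation}
The symbols of $v$ and $y_i-\kappa y_l$ are, respectively,
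\[
F=h_l\,(z-\gamma)\,G\quad\text{and}\quad C\,h_l\,\frac{z-\gamma}{z+r_i},
\qquad\text{where } G=\sum_{j<l}\frac{g_j}{(\gamma+r_j)(z+r_j)},\quad C>0.
\]
The factor $z-\gamma$ cancels in the quotient of the second by the first,
\[
M(z)=\frac{C}{(z+r_i)G(z)} .
\]
This function is bounded at infinity and positive for $z>0$. Its poles $-\xi$ are simple and negative: they are $-r_i$ and the zeros of $G$. Its residues are negative, because $G(-r_i)<0$, and because $r_i-\xi>0$ and $G'(-\xi)<0$ at each zero of $G$. Therefore
\[
M(z)=M(0)+\sum_\xi e_\xi\frac{z}{z+\xi},\qquad M(0)\ge0,\quad e_\xi>0 .
\]
By (a), the signals $w_\xi=[F/(z+\xi)]$ are defined, and
\[
y_i-\kappa y_l=M(0)v+\sum_\xi e_\xi(v-\xi w_\xi),\qquad\D w_\xi=p(v-\xi w_\xi).
\]
The term $M(0)v$ makes a nonnegative contribution to \eqref{eq:level}. For the others we use monotonicity of the indicator, as in \cite{zames}:
\[
p\,\sigma(v-\xi w_\xi)\one\{\sigma v>0\}\ge p\,\sigma(v-\xi w_\xi)\one\{\sigma w_\xi>0\}
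=\D(\sigma w_\xi)^+\ge\frac{\mathrm d}{\mathrm dt}(\sigma w_\xi)^+ .
\]
Since $w_\xi(0)=0$, integration gives \eqref{eq:level}.
\end{proof}

The signal $\Delta$ is a convex combination of the $y_i-y_l$ with $i>l$. Thus \eqref{eq:split} and Lemmas~\ref{lem:high} and~\ref{lem:low} prove the following.

\begin{proposition}\label{prop:key}
For every $l<n$ and $T\ge0$,
\[
\int_0^T\Bigl(\frac1y-p\Bigr)(y_H-y_l)\dd t\ \ge\ \int_0^Tp\,\frac{\pi_Ly_L\Delta^2}{y\tilde y}\dd t\ \ge\ 0 .
\]
\end{proposition}

\subsection{The admission bound}

\noindent\begin{boxedminipage}{\textwidth}
\begin{theorem}\label{thm:main}\textbf{Main Result.}
Consider \eqref{eq:system} under Assumption~\ref{ass}. For all $p,\alpha,\delta$, all initial conditions, all $k<n$ and all $T\ge0$,
\begin{equation}\label{eq:main}
\sum_{i\le k}N_i(T)\ \le\ T\sum_{i\le k}A_i^*+\int_0^T(\alpha S-\mu^*)^+\dd t .
\end{equation}
In particular, if $\alpha S\le\mu^*$, then $\sum_{i\le k}N_i(T)\le T\sum_{i\le k}A_i^*$.
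\end{theorem}
\end{boxedminipage}

\begin{proof}
Define
\[
m_i=\frac{r_iA_i^*}{\theta_i},\qquad\rho=\frac{\sum_{i\le k}m_i}{\sum_im_i}\in[0,1),\qquad c_i=\one\{i\le k\}-\rho ,
\]
so that $\sum_ic_im_i=0$. Further let
\[
E_i=\int_0^T\Bigl(\frac1y-p\Bigr)y_i\dd t,\qquad\tau_j=\frac{\sum_{i\ge j}\pi_iE_i}{\sum_{i\ge j}\pi_i}.
\]

(i) Proposition~\ref{prop:key} says that $E_l\le\tau_{l+1}$ for all $l<n$. Hence $\tau_1\le\dots\le\tau_n$, and $E_i\le\tau_{k+1}$ for $i\le k$. The ratio $m_i/\pi_i$ is nonnegative and increasing in $i$. So $(m_i)_{i>k}$ is a nonnegative combination of the vectors $(\pi_i\one\{i\ge j\})_{i>k}$ with $j>k$, which gives $\sum_{i>k}m_i(E_i-\tau_{k+1})\ge0$. Consequently
\begin{equation}\label{eq:gain}
\sum_ic_im_iE_i=\sum_ic_im_i(E_i-\tau_{k+1})\le-(1-\rho)m_k(\tau_{k+1}-E_k)\le0 .
\end{equation}

(ii) Put $\beta_i=\phi_i(T)+\int_0^T\delta\phi_i\dd t$. Integrating \eqref{eq:phi} gives $T=\beta_i+\int_0^T(\alpha+r_ip)\phi_i\dd t$, and so
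\[
N_i(T)-TA_i^*=m_i\int_0^T\Bigl(\frac\alpha\lambda-p\Bigr)y_i\dd t-A_i^*\beta_i .
\]
Let $\nu=\alpha\sum_iK_i\phi_i=\alpha\mu^*y/\lambda$ and $\omega_i=m_iy_i/(\mu^*y)$. Then
\[
N_i(T)-TA_i^*=m_iE_i-A_i^*\beta_i+\int_0^T(\nu-\mu^*)\omega_i\dd t .
\]
By the definition of $\nu$, the left sides sum to $\int_0^T(\nu-\mu^*)\dd t$. As $\one\{i\le k\}=c_i+\rho$, we obtain
\begin{equation}\label{eq:balance}
\sum_{i\le k}\bigl(N_i(T)-TA_i^*\bigr)
=\sum_ic_im_iE_i-\sum_ic_iA_i^*\beta_i+\int_0^T(\nu-\mu^*)\Bigl(\rho+\sum_ic_i\omega_i\Bigr)\dd t .
\end{equation}

(iii) Put $\beta^*=\beta_{k+1}\theta_{k+1}/r_{k+1}$. By \eqref{eq:order}, the sequence $\beta_i-\beta^*r_i/\theta_i$ is nonincreasing, and it vanishes at $i=k+1$. Hence
\[
\sum_ic_iA_i^*\beta_i=\sum_ic_iA_i^*\Bigl(\beta_i-\beta^*\frac{r_i}{\theta_i}\Bigr)\ge0 .
\]
Finally $0\le\omega_i\le\pi_iy_i/y$, so $\sum_i\omega_i\le1$ and $0\le\rho+\sum_ic_i\omega_i\le1$. Since $\nu\le\alpha S$, the integral in \eqref{eq:balance} is at most $\int_0^T(\alpha S-\mu^*)^+\dd t$. With \eqref{eq:gain}, this proves \eqref{eq:main}.
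\end{proof}

\section{Interpretation of the main result}\label{sec:interp}
For saturated solutions the total throughput is fixed. Whatever the less sensitive classes lose then goes to the more sensitive ones.

\begin{corollary}\label{cor:lorenz}
Every long-run allocation $A$ of a saturated solution is at least as fair as $A^*$. In particular $A_n\ge A_n^*$, and for every concave $\psi\in C^1([0,1])$,
\[
\sum_iK_i\,\psi(A_i/K_i)\ge\sum_iK_i\,\psi(A_i^*/K_i).
\]
\end{corollary}

\begin{proof}
We have $\sum_iA_i=\mu^*$, so Theorem~\ref{thm:main} gives the first two claims. Put $a_i=A_i/K_i$. By concavity and summation by parts, the right side minus the left side is at most
\[
\sum_i\psi'(a_i)(A_i^*-A_i)=\sum_{k<n}\bigl(\psi'(a_k)-\psi'(a_{k+1})\bigr)\sum_{i\le k}(A_i^*-A_i)\le0 .\qedhere
\]
\end{proof}

\begin{remark}\textbf{The service queue.}
Since $\mu(q)\le\mu^*$, we have $(\alpha S-\mu^*)^+\le(\dot q)^+$. For any admission rule, including $\alpha=\alpha(q)$ as in \cite{king}, the last term of \eqref{eq:main} is therefore at most the total upward variation of $q$ on $[0,T]$.
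\end{remark}

The next result shows that a persistent fluctuation in the composition of the backlog produces a strict gain. The condition $r_k>0$ is needed because, if $\delta=0$, an unresponsive class with bounded backlog is admitted in full.

\begin{theorem}\label{thm:strict}
Consider a saturated solution with $\delta=0$ for which $p$ and $S$ are bounded. Let $k<n$ and $r_k>0$. There are constants $c,C>0$, depending on the solution but not on $T$, such that
\[
\sum_{i\le k}\bigl(TA_i^*-N_i(T)\bigr)\ge c\int_0^T\Bigl\|\frac RS-\pi\Bigr\|^2\dd t-C,\qquad T\ge0 .
\]
\end{theorem}

\begin{proof}
The constants $c,C$ may change from line to line. From $\dot S\ge K-\mu^*-r_npS$ we see that $S$ is bounded away from zero. Hence $\alpha$ lies between two positive constants, and so do all $\phi_i$ for $t\ge1$. We use the notation of Section~\ref{sec:many} with $l=k$. Since $m_k>0$, step (iii), \eqref{eq:gain}, \eqref{eq:balance} and Proposition~\ref{prop:key} give
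\begin{equation}\label{eq:s1}
\sum_{i\le k}\bigl(TA_i^*-N_i(T)\bigr)\ge c\int_0^Tp\Delta^2\dd t-C .
\end{equation}

We first remove the factor $p$. Let
\[
\bar\theta=\frac1{\pi_H}\sum_{i>k}\pi_i\theta_i>\theta_k,\qquad\bar\phi=\frac{\sum_{i>k}K_i\phi_i}{\sum_{i>k}K_i}.
\]
Then $y_H=\bar\theta\bar\phi$. By \eqref{eq:order}, $\bar\phi\le\phi_k$ and $\bar\phi\le S/K$, so $\alpha\Delta\le(\bar\theta-\theta_k)\mu^*/K$. Hence
\[
\dot\Delta\ge\bar\theta-\theta_k-\alpha\Delta-r_npy_H\ge c-Cp .
\]
Multiplying by the bounded function $\Delta^2$ and integrating yields
\begin{equation}\label{eq:s2}
\int_0^T\Delta^2\dd t\le C\int_0^Tp\Delta^2\dd t+C .
\end{equation}

Next, $h_i-h_k=(r_i-r_k)(z-\lambda)/((z+r_i)(z+r_k))$. For $i\ne k$, the symbol of $y_i-y_k$ is thus the symbol of $\Delta$ multiplied by
\[
\frac{r_i-r_k}{(z+r_i)G(z)},\qquad G(z)=\frac1{\pi_H}\sum_{j>k}\frac{\pi_j(r_j-r_k)}{z+r_j}.
\]
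This factor is bounded at infinity. Its poles are simple and lie at the zeros of $G$ and, if $i<k$, at $-r_i$. By (a), $y_i-y_k$ is a linear combination of $\Delta$ and of functions $w$ with
\[
\dot w=-(\alpha+\xi p)w+p\Delta,\qquad w(0)=0,\qquad\xi\ge0 .
\]
As $\alpha\ge c$ and $p\le C$, Young's convolution inequality gives $\int_0^Tw^2\dd t\le C\int_0^T\Delta^2\dd t$. The same bound follows for $y_i-y_k$.

Finally, $R_i-K_i\phi_i$ decays exponentially, and hence so does $R_i/S-\pi_iy_i/y$. For $t\ge1$ we have $|y_i/y-1|\le C\max_j|y_j-y_k|$. Therefore $\int_0^T\|R/S-\pi\|^2\dd t\le C\int_0^T\Delta^2\dd t+C$. Combine this with \eqref{eq:s1} and \eqref{eq:s2}.
\end{proof}

\section{Periodic prices}\label{sec:periodic}
In this section $\delta=0$ and all solutions are saturated. A bounded periodic price with positive mean keeps the backlog bounded. For responsive classes this follows from $\dot R_i\le K_i-r_ipR_i$. If $r_1=0$, then $\dot R_1=K_1-\mu^*R_1/S$ gives
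\begin{equation}\label{eq:U}
\limsup_{t\to\infty}R_1\le\frac{K_1}{\mu^*-K_1}\,\limsup_{t\to\infty}\sum_{i>1}R_i .
\end{equation}

\begin{corollary}
Let $p$ be bounded, periodic, and not almost everywhere constant. Then every long-run allocation satisfies $\sum_{i\le k}A_i<\sum_{i\le k}A_i^*$ for all $k<n$ with $r_k>0$. In particular, $A_n>A_n^*$ if at least two classes are responsive.
\end{corollary}

\begin{proof}
Suppose that $R/S=\pi$ throughout one period. Then $\dot S=r_i(\mu^*/\lambda-pS)$ for every $i$. Since $r_1\ne r_n$, both sides vanish, so $S$ and $p$ are constant, a contradiction. The integral of $\|R/S-\pi\|^2$ over a period is therefore a positive continuous function of the state at the start of the period. These states remain in a compact subset of $\{S>0\}$, on which that function has a positive minimum. Now apply Theorem~\ref{thm:strict}.
\end{proof}

To see how large the gain can be, define the \emph{egalitarian allocation}
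\[
A_i^e=K_i\,\frac{\mu^*-K_U}{K-K_U}\quad\text{if }r_i>0,\qquad A_1^e=K_1\quad\text{if }r_1=0 .
\]

\begin{proposition}\label{prop:fair}
\begin{enumerate}[(i)]
\item $A^e$ is at least as fair as every long-run allocation of a solution with bounded backlog.
\item Fix $\bar p>0$ and let $r$ be the smallest positive sensitivity. For large $P$, let the price have period $P$, equal $\bar p$ during the last $(\log P)/(r\bar p)$ time units of each period, and equal $0$ otherwise. Then, as $P\to\infty$, every solution and each of its long-run allocations satisfy
\[
\|A-A^e\|=O\Bigl(\frac{\log P}{P}\Bigr),\qquad\limsup_{t\to\infty}S(t)=O(P).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(i) An unresponsive class is admitted in full. The admitted fractions of the responsive classes are nonincreasing and have weighted mean $(\mu^*-K_U)/(K-K_U)$. The claim follows.

(ii) Let $P\ge2$ and $B=2+2/(r\bar p)$. If class $i$ is responsive and $\phi_i\le B$ at the start of a period, then at its end $\phi_i\le(B+P)/P+1/(r\bar p)\le B$. By induction this bound holds at the start of every period, and $\phi_i\le B+P$ at all times. With \eqref{eq:U}, this proves the bound on $S$.

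For responsive classes $i<j$ put $d=\phi_i-\phi_j\ge0$. While $p=0$ we have $\dot d=-\alpha d$, so this part of a period contributes at most $B$ to $\int\alpha d\dd t$. During the rest, $\alpha d\le\alpha\phi_i\le\mu^*/K_i$. Hence
\[
0\le\frac{A_i}{K_i}-\frac{A_j}{K_j}\le\frac1P\Bigl(B+\frac{\mu^*\log P}{K_i\,r\bar p}\Bigr).
\]
The weighted mean of these fractions is as in (i), which completes the proof.
\end{proof}

Thus every long-run allocation with bounded backlog satisfies
\[
\sum_{i\le k}A_i^e\le\sum_{i\le k}A_i\le\sum_{i\le k}A_i^*,\qquad k=1,\dots,n-1,
\]
and neither bound can be improved.

\section{Examples}\label{sec:examples}
We take $\delta=0$ in all three examples.

\paragraph{The size of the gain.}
Let $(r_i)=(0,1,9)$, $(K_i)=(1,10,10)$ and $\mu^*=7$. Then $\lambda=1$, $A^*=(1,5,1)$ and $A^e=(1,3,3)$. Every saturated equilibrium admits $10\%$ of the most sensitive class. Under saturated admission no price signal admits less of this class in the long run, and the timetable of Proposition~\ref{prop:fair} approaches $30\%$.

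\paragraph{A bound on the average admission flow is not enough.}
With the same data, use the following controls of period $1$. Set $p=\alpha=0$ for time $1-2\varepsilon$. Then set $p=\varepsilon^{-1}\log(1/0.55)$ and $\alpha=0$ for time $\varepsilon$. Finally set $p=0$ and $\alpha=\varepsilon^{-2}$ for time $\varepsilon$. As $\varepsilon\to0$, the long-run allocation tends to $(1,\ 5.5,\ 10\cdot0.55^9)$. Its total is below $7$, yet the first two classes receive $6.5>6$. So the last term of \eqref{eq:main} cannot be omitted.

\paragraph{Ordered sensitivities are not enough.}
Let $(K_i)=(2,2,20)$ and $\mu^*=2$, with saturated admission and prices in $[0,3]$. Replace $(r_ip)_i$ by the piecewise linear function $f(p)$ with values
\[
(0,0,0),\quad(1,1,100),\quad(100,100,100),\quad(100,1000,1000)
\]
at $p=0,1,2,3$. Each $f_i$ is nondecreasing, and $f_1\le f_2\le f_3$. For $p>0$, the vector $f(p)$ is proportional to $(r_i)=(1,1,s)$ with $s\le100$, or to $(r_i)=(1,s,s)$ with $s\le10$. In both cases $\sum_iK_i/(1+r_i)>2$, so $\lambda<1$. Every equilibrium therefore has $A_1=2\lambda/(1+\lambda)<1$.

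Now alternate between $p=1$ and $p=3$ for times in the ratio $100:1$. The mean dropout vector $\bar f$ is proportional to $(1,5.5,55)$, for which the same sum is below $2$. The equilibrium of the averaged vector field $\bar F$ thus has $A_1>1$. The Jacobian there has positive off-diagonal entries and column sums $-\bar f_j<0$, so it is invertible. For period $\varepsilon$, the period map is smooth in $(R,\varepsilon)$ and equals $R+\varepsilon\bar F(R)+O(\varepsilon^2)$. For small $\varepsilon$, the implicit function theorem gives a periodic solution near that equilibrium. Along it the least sensitive class receives more than at any equilibrium of the original system.

\section{Conclusions}
With constant arrival rates, proportional sensitivities and admission at capacity, the equilibrium allocation does not depend on the price function and is the least fair long-run outcome that any price signal can produce. Periodic prices improve on it without any measurement of the user classes. These statements concern sustained overload, and do not conflict with the transient benefits of non-monotonic pricing reported in \cite{king}.

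For a nonincreasing admission function $\alpha(q)$ and a service queue that keeps oscillating, our bound retains the upward variation of $q$. We do not know whether this term can be replaced by a constant for that particular rule. Time-varying arrival rates and class-dependent baseline dropout rates also remain open.

\end{document}
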